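# Dropout Reduces Restricted Boltzmann Machines to Low-Order Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) use hidden nodes to capture high-order interactions compactly, and Dropout and DropConnect are common ways to regularize them. We prove that at any fixed dropping rate these methods remove this ability, whatever the weights. Among distributions with density bounded above and below, Dropout RBMs of quasi-polynomial size approximate exactly the same ones as Markov random fields of polylogarithmic order. A noisy parity of $J$ bits, which a plain RBM fits with polynomially many nodes, requires $\exp(\Omega(J^{1/5}))$ nodes under Dropout, and its critical dropping rate is $1/J$ up to logarithmic factors. On other data, Dropout costs every polynomial-size RBM $J/\mathrm{polylog}\,J$ nats. Finally, we show that a second hidden layer removes the obstruction: with it, a Dropout or DropConnect network simulates any RBM at polynomial cost.

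## 1 Introduction

An RBM models a binary vector through a layer of hidden nodes. Its advantage over a Markov random field of low order is that a single hidden node can couple all the visible nodes. Dropout (Srivastava et al. 2014) and DropConnect (Wan et al. 2013) regularize a network by averaging its log-likelihood over random subnetworks.

Wang and Klabjan (2017) studied these methods for RBMs and deeper unsupervised networks. They proved consistency when the dropping rate tends to zero, argued that extra nodes or layers improve the regularized likelihood, and proposed a partial Dropout that never drops the nodes with the largest weights. In practice the dropping rate is fixed. Their work leaves open what the model can then learn, and whether extra nodes can make up for what is lost.

For Dropout on the hidden layer of a shallow feedforward network, the answer is easy. We copy each node many times and shrink its outgoing weight, so that the noise averages out. In the free energy of an RBM, a hidden node has no outgoing weight to shrink. We show that no other construction can replace this step.

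Our contributions are the following: (1) we characterize, up to quasi-polynomial size, the bounded-density distributions that Dropout/DropConnect RBMs can learn; (2) we separate these models from plain RBMs and locate the critical dropping rate for parity; (3) we show that partial Dropout repairs the parity example, and that a second hidden layer recovers every RBM. The lower bounds are unconditional and allow arbitrary real weights.

Section 2 reviews earlier work. Section 3 states the results for RBMs, and Section 4 gives the structural proposition behind them. Section 5 treats deep Boltzmann machines (DBMs), and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 Related Works

Dropout has been interpreted as adaptive $L^2$ regularization (Wager, Wang, and Liang 2013) and as geometric model averaging (Baldi and Sadowski 2013). The closest work in spirit is Lengerich, Xing, and Caruana (2022). They show that dropping inputs shrinks an interaction exponentially in its order, and that dropping hidden nodes shrinks gradients according to the number of interacting hidden nodes. This does not limit the interactions among inputs that a wide network can represent when only its hidden nodes are dropped.

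Feedforward Dropout networks are universal approximators (Foong et al. 2020; Manita et al. 2022), and Yao (2026) bounds their size on Sobolev classes. Our Lemma 4 follows the plan of Manita et al.: match the target in expectation, then average independent copies.

Plain RBMs can represent low-order random fields (Younes 1996). Martens et al. (2013) show that they also represent parity efficiently, and our Lemma 5 is a variant of that construction. They prove a lower bound for the inner product function under a restriction on the weights. Reinhart and De les Coves (2026) separate RBMs from deeper and higher-order models under complexity assumptions or weight restrictions. Di Sarra and Roudi (2026) study the interactions induced by random weights. To our knowledge, no earlier result separates Dropout RBMs from plain RBMs by more than a polynomial factor.

Our two lower bounds parallel the theorems of Linial, Mansour, and Nisan (1993) and Braverman (2010) for bounded-depth circuits. As in Braverman's proof, we multiply one approximation by a second one that suppresses its errors. The idea that few inputs lie near the boundary of a union of halfspaces comes from Nazarov (2003) and Kane (2014).

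## 3 RBM Regularization

### 3.1 Model Averaging Regularization

Let $v\in\{0,1\}^J$ with $J\ge2$, and let $U$ be the uniform distribution. Put $f(t)=\log(1+e^t)$ and $\sigma=f'$. An RBM with $I$ hidden nodes and a mask $m\in\{0,1\}^{I\times J}$ define

$$P_m(v)\propto\exp\Big(b^Tv+\sum_{i=1}^If(t_i^m(v))\Big),\qquad t_i^m(v)=c_i+\sum_jm_{ij}W_{ij}v_j.$$

We call the RBM *$q$-masked* if the rows of $m$ are independent and each entry is zero with probability at least $q>0$. DropConnect with retaining probability $p=1-q$ has independent entries. Dropout has constant rows, since zeroing a row is equivalent to deleting the node.

For a data distribution $P$, maximizing the regularized likelihood $E_PE_m\log P_m$ means minimizing the loss

$$L=E_m\,\mathrm{KL}(P\|P_m).$$

We also consider the averaged model $\bar P\propto\exp(E_m\log P_m)$. Jensen's inequality gives $\mathrm{KL}(P\|\bar P)\le L$.

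We call the RBM *fitted* if $L\le\mathrm{KL}(P\|U)$, that is, if it does at least as well as the network with all parameters zero. Our lower bounds on $L$ hold trivially for networks that are not fitted.

### 3.2 Equivalence to Low-Order Models

A Markov random field of order $d$ is a distribution $Q\propto e^g$, where $g$ is a polynomial of degree at most $d$. Let $\mathcal E_d(P)$ be the infimum of $\mathrm{KL}(P\|Q)$ over such $Q$. Let $T_\rho$ flip each bit independently with probability $\rho$, and let $H$ denote entropy.

*Theorem 1.* For $\Gamma\ge1$ and $\varepsilon>0$ there is $C=C(\Gamma,\varepsilon)$ such that the following hold whenever $U/\Gamma\le P\le\Gamma U$.

(a) Every fitted $q$-masked RBM with $I$ hidden nodes satisfies

$$L\ \ge\ \mathrm{KL}(P\|\bar P)\ \ge\ H(T_\rho P)-H(P)-\varepsilon\ \ge\ \mathcal E_d(P)-2\varepsilon,$$

where $\rho=q^2/(C\log^{10}(IJ))$ and $d=\lceil C/\rho\rceil$.

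(b) For every $d\ge1$ and $p\in(0,1]$, there are Dropout and DropConnect RBMs with at most $C(J/p)^{O(d)}$ hidden nodes and $L\le\mathcal E_d(P)+\varepsilon$. □

Thus the network cannot recover the information that a small amount of input noise would destroy, even though Dropout never touches its inputs.

*Corollary 1.* Fix $p\in(0,1)$ and $\Gamma$, and let $U/\Gamma\le P_J\le\Gamma U$ for each $J$. The following are equivalent:

1. For each $\varepsilon>0$, Dropout RBMs with $\exp(\mathrm{polylog}\,J)$ nodes attain $L\le\varepsilon$ on $P_J$.
2. The same holds for DropConnect RBMs.
3. For each $\varepsilon>0$, $\mathcal E_d(P_J)\le\varepsilon$ for some $d=\mathrm{polylog}\,J$. □

### 3.3 Separation from Plain RBMs

When the data have no low-order structure, we obtain a sharper bound that also allows exponentially large densities.

*Theorem 2.* For $\Gamma\ge1$ and $\varepsilon>0$ there is $C=C(\Gamma,\varepsilon)$ with the following property. Let $B\ge1$ and $U/\Gamma\le P\le e^BU$. Suppose that every set of at most $CBq^{-1}\log^5(IJ)$ bits is uniformly distributed under $P$. Then every fitted $q$-masked RBM with $I$ hidden nodes satisfies

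$$L\ \ge\ \mathrm{KL}(P\|\bar P)\ \ge\ \mathrm{KL}(P\|U)-\varepsilon B.\qquad\square$$

Write $\chi_S(v)=(-1)^{\sum_{j\in S}v_j}$, and let $\chi$ be the parity of all $J$ bits.

*Corollary 2.* There is an absolute constant $c>0$ such that:

(a) For $P\propto e^{\chi}$, every $q$-masked RBM with $L\le0.3$ has $IJ\ge\exp(c(qJ)^{1/5})$. The uniform model already has loss below $0.33$.

(b) For each integer $1\le B\le J/10$ there is a distribution on which every $q$-masked RBM with $B\log^5(IJ)\le cqJ$ has $L\ge B/512-1$.

In both cases, a plain RBM of size $\mathrm{poly}(J,1/\varepsilon)$ attains loss at most $\varepsilon$. □

Taking $B\approx J/\log^6J$ in (b), a fixed dropping rate costs every polynomial-size RBM $\Omega(J/\log^6J)$ nats. The uniform model never loses more than $J\log2$, so this gap is optimal up to logarithmic factors.

The obstruction persists when the data also have strong low-order structure.

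*Corollary 3.* Let $P_0$ be an Ising model with bounded degree, fields and couplings, and let $P\propto P_0e^\chi$. A Dropout RBM with $L\le0.1$ has $IJ\ge\exp(c(qJ)^{1/5})$, where $c>0$ depends only on those bounds. □

### 3.4 Hybrid Regularization

Parity can be recovered by lowering the dropping rate, or by the partial Dropout of Wang and Klabjan (2017).

*Proposition 1.* For $P\propto e^\chi$ and $q\le1/2$, there is a Dropout RBM of size $\mathrm{poly}(J,1/\varepsilon)$ with $L\le\varepsilon+O(qJ)$. If its $O(J+\log(1/\varepsilon))$ nodes of largest weight norm are never dropped, then $L\le\varepsilon$. □

Hence a polynomial-size Dropout RBM can fit parity if $q=o(1/J)$, and cannot if $q\gg(\log^5J)/J$. At a fixed rate, partial Dropout reduces the required size from $\exp(\Omega(J^{1/5}))$ to a polynomial.

## 4 More Theoretical Considerations

Both lower bounds come from a statement that involves no data. Norms of functions are taken with respect to $U$.

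*Proposition 2.* Let $\eta\in(0,1)$ and $K\ge1$. Suppose that a $q$-masked RBM satisfies $E_m\|\log(P_m/U)\|_1\le K$, and put $\Phi=\log(\bar P/U)$. Then there are functions $0\le\omega\le1$ and $\Psi\ge\Phi$ such that:

(a) $E_U(1-\omega)\le\eta$ and $E_U\,\omega(\Psi-\Phi)\le\eta K$.

(b) Each of $\omega$ and $\omega\Psi$ has the form $\pi+z_1+z_2$, where $\pi$ is a polynomial of degree at most $C_\eta Kq^{-1}\log^5(IJ)$, $\|z_1\|_\infty\le\eta$, and $\|z_2\|_2\le\eta e^{-K}$. □

The idea is that a node produces high-order interactions only where a steep input $t$ is close to zero. From such a point, flipping a $1/\log(IJ)$ fraction of the bits often makes $t$ large and positive. There the node's contribution depends strongly on its mask, which the loss penalizes. Consequently, few steep nodes are close to zero at a typical point. The loss says little about rare points, so we remove them with a cutoff $\omega$ that is itself nearly of low degree.

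## 5 Extension to Other Networks

For a DBM, Dropout deletes each hidden node independently with probability $1-p$, and DropConnect does the same to each weight. We again write $P_m$ for the visible distribution under the mask.

*Theorem 3.* Let $Q$ be the distribution of a plain RBM with $n$ hidden nodes, where $|c_i|+\sum_j|W_{ij}|\le A$ for all $i$ and $A\ge1$. For either method and any $p\in(0,1]$, there is a DBM with two hidden layers and $\mathrm{poly}(n,A,1/p,1/\varepsilon)$ hidden nodes such that

$$E_m\max_v|\log P_m(v)-\log Q(v)|\le\varepsilon.\qquad\square$$

The construction replaces each node by two mutually inhibiting groups of rarely active nodes. Each group resembles a rate-coded unit (Teh and Hinton 2001). In particular, both distributions in Corollary 2 have polynomial-size Dropout DBMs. Under Dropout, adding one layer can therefore achieve what no polynomial number of added nodes can.

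## 6 Conclusion

We have shown that Dropout and DropConnect limit an RBM to interactions of order polylogarithmic in its size, and that this limit disappears at depth two.

The results concern the population objective and the geometrically averaged model. They do not cover test-time weight scaling or finite-sample generalization, and Theorems 1 and 2 assume a lower bound on the data density. We have not optimized the exponents $5$ and $10$. It would be interesting to find their true values and to remove the density assumption.

## Supplementary Material

### A. Preliminaries

In Sections A–C and F, $C$ and $c$ denote positive absolute constants. Let $v^{\oplus S}$ be $v$ with the bits in $S$ flipped. Put $\partial_jg(v)=g(v^{\oplus j})-g(v)$ and $\partial_S=\prod_{j\in S}\partial_j$. For $D\ge4$ and a weight vector $w$, define

$$\|g\|_{(D)}=\max_v\Big(\sum_SD^{-|S|}|\partial_Sg(v)|^2\Big)^{1/2},\qquad\Delta(w)=\sum_j\min(1,w_j^2).$$

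Fix $\tau\le1/4$. We write $v'$ for $v$ with each bit flipped independently with probability $\tau$, so that $T_\tau g(v)=E[g(v')\mid v]$.

*Lemma 1.*

(a) $\|gh\|_{(D+D')}\le\|g\|_{(D)}\|h\|_{(D')}$.

(b) The part of the Fourier expansion of $g$ above degree $d$ has $L^2$ norm at most $e^{-d/D}\|g\|_{(D)}$.

(c) $\|T_\tau g\|_{(1/\tau)}\le\|g\|_\infty$.

(d) For $u\ge2$ there is a function $\psi$ on $\mathbb R$ with $|\psi-\sigma|\le e^{-u}$, such that every affine $t$ with weights $w$ satisfies $\|\psi(t)\|_{(D)}\le2\exp(u^2\Delta(w)/(2D))$.

*Proof.* (a) The discrete product rule is

$$\partial_S(gh)(v)=\sum_{A\subseteq S}\partial_Ag(v)\,(\partial_{S\setminus A}h)(v^{\oplus A}).$$

By Cauchy–Schwarz,

$$\frac{|\partial_S(gh)(v)|^2}{(D+D')^{|S|}}\le\sum_{A\subseteq S}\frac{|\partial_Ag(v)|^2}{D^{|A|}}\cdot\frac{|(\partial_{S\setminus A}h)(v^{\oplus A})|^2}{D'^{\,|S\setminus A|}}.$$

Sum over $S\setminus A$, and then over $A$.

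(b) Parseval's identity gives $\sum_SD^{-|S|}\|\partial_Sg\|_2^2=\sum_S(1+4/D)^{|S|}\hat g(S)^2$. Also $1+4/D\ge e^{2/D}$.

(c) Flipping $v_j$ multiplies the law of $v'$ by a likelihood ratio $1+\zeta_j(v'_j)$. Given $v$, the $\zeta_j$ are independent, with mean zero and variance $(1-2\tau)^2/(\tau(1-\tau))\le1/\tau$. Since $\partial_ST_\tau g(v)=E[g(v')\prod_{j\in S}\zeta_j]$, Bessel's inequality gives the claim.

(d) In the identity

$$\sigma(x)=\frac12+\int_0^\infty\frac{\sin\xi x}{\sinh\pi\xi}\,d\xi,$$

truncate the integral at $u$ to obtain $\psi$. Then $|\psi-\sigma|\le e^{-u}$, and $|\psi^{(k)}|\le2u^k$ for all $k\ge0$. Using derivatives for the coordinates with $u|w_j|<2$ and the triangle inequality for the others,

$$|\partial_S\psi(t)|\le2\prod_{j\in S}\min(2,u|w_j|).$$

Hence $\|\psi(t)\|_{(D)}^2\le4\prod_j(1+u^2\min(1,w_j^2)/D)$. □

*Lemma 2.* Let $t$ be affine with weights $w$.

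(a) Given any $v$, the probability that $t(v')$ lies in a given interval of length one is at most $C_1(\tau\Delta(w))^{-1/2}$, where $C_1$ is absolute.

(b) Let $\tau=1/(8u)$ with $u$ a positive integer. Then $\Pr(t(v')\ge t(v)\mid v)\ge1/8$ outside a set of $U$-measure at most $2e^{-u}$.

*Proof.* (a) Let $\mathcal Q(X,\lambda)=\sup_y\Pr(y\le X\le y+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that, for independent $X_j$ and $0<\lambda_j\le1$,

$$\mathcal Q\Big(\sum_jX_j,1\Big)\le C\Big(\sum_j\lambda_j^2(1-\mathcal Q(X_j,\lambda_j))\Big)^{-1/2}.$$

For the nonzero weights take $X_j=w_jv_j'$ and $\lambda_j=\min(1,|w_j|)/2$. Then $1-\mathcal Q(X_j,\lambda_j)=\tau$.

(b) Assign each coordinate independently and uniformly to one of $8u$ classes. Flipping any one class produces a vector with the law of $v'$. Call a class good if flipping it does not decrease $t$.

For fixed classes and uniform $v$, the $8u$ increments of $t$ are independent and symmetric. By Hoeffding's inequality, fewer than $2u$ classes are good with probability at most $e^{-u}$. For a fixed $v$ violating the claim, the expected number of good classes is below $u$, so the same event has probability at least $1/2$. □

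### B. What the Masks Force

Assume the hypothesis of Proposition 2. Write $\Phi_m=\log(P_m/U)$ and $f_i^m=f(t_i^m)$. For an independent copy $m'$ of $m$, put

$$x_i=f_i^m-f_i^{m'}-E_U(f_i^m-f_i^{m'}),\qquad y_i=|x_i|1_{|x_i|\ge1},\qquad Y(v)=E_{m,m'}\Big|\sum_ix_i(v)\Big|.$$

For fixed $v$, the $x_i(v)$ are independent and symmetric. Their sum is $\Phi_m-\Phi_{m'}$ minus its $U$-mean, so $E_UY\le4K$. Let $r_i^m=\max_vf_i^m-\min_vf_i^m$.

*Lemma 3.*

(a) If $R\ge1$ and $Y(v)\le R$, then $\sum_iE_{m,m'}y_i(v)\le20R^2$.

(b) $E_mr_i^m\le44IJK/q$.

*Proof.* (a) Khintchine's inequality gives $E(\sum_ix_i^2)^{1/2}\le2R$. Hence $(\sum_{k\ne i}x_k^2)^{1/2}\le4R$ with probability at least $1/2$, independently of $x_i$. Therefore

$$2R\ge\sum_iE\frac{x_i^2}{(\sum_kx_k^2)^{1/2}}\ge\frac12\sum_iE\frac{x_i^2}{|x_i|+4R}\ge\frac1{10R}\sum_iEy_i.$$

(b) Put $\gamma_i=\sum_j\|\partial_jf_i^m\|_1$. If $m'_{ij}=0$, then $\partial_jx_i=\partial_jf_i^m$. Jensen's inequality gives $E|x_i(v)|\le Y(v)$. It follows that $E_m\gamma_i\le8JK/q$.

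Fix $m$. Let $t=t_i^m$ have weights $w$ and mean $t_0=E_Ut$. Along a random edge in direction $j$, the midpoint value of $t$ is at least $t_0$ with probability at least $1/2$. Convexity then gives $\|\partial_jf(t)\|_1\ge\sigma(t_0)|w_j|/4$, and so

$$\sigma(t_0)\sum_j|w_j|\le4\gamma_i.\tag{1}$$

Let $\varphi_i=f(t)-f(t_0)-\sigma(t_0)(t-t_0)\ge0$, and let $\bar v$ be the complement of $v$. Since $t_0$ is the midpoint of $t(v)$ and $t(\bar v)$ and $f$ is increasing,

$$\varphi_i(v)+\varphi_i(\bar v)\le|f(t(v))-f(t(\bar v))|.$$

Flipping the bits one at a time yields $2E_U\varphi_i\le\gamma_i$.

The function $\Phi_m-\sum_i\varphi_i$ is affine, and $\Phi_m\le J$. Thus

$$\sum_i(\varphi_i(v)+\varphi_i(\bar v))=\Phi_m(v)+\Phi_m(\bar v)-2E_U\Phi_m+2\sum_iE_U\varphi_i\le2J+2\|\Phi_m\|_1+\sum_i\gamma_i.$$

This bounds each $\max_v\varphi_i$. By (1), $r_i^m\le\max_v\varphi_i+4\gamma_i$. Averaging over $m$ gives $2J+2K+8(I+4)JK/q\le44IJK/q$. □

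### C. Proof of Proposition 2

If $K/q>J$, the allowed degree is at least $J$, and we take $\omega=1$ and $\Psi=\Phi$. Assume $K/q\le J$. For a large absolute constant $C_0$, set

$$u=\lceil C_0\log(IJ/\eta)\rceil,\quad\tau=\frac1{8u},\quad R=\frac{128uK}\eta,\quad\kappa^2=\frac{C_0u^2K}{\eta^3q},\quad\Lambda=\frac{\kappa^2}\tau,\quad D=256u^2.$$

By Lemma 3(b),

$$V:=\sum_iE_m(r_i^m+u)\le45u(IJ)^2.$$

By Jensen's inequality, $\Phi-E_m\Phi_m$ is a constant in $[0,K]$, so $\|\Phi\|_1\le2K$.

**Step 1: the cutoff.** Let $G=\{Y\le R\}$ and $\omega=(T_\tau1_G)^{32u}$. Then

$$E_U(1-\omega)\le32u\,U(G^c)\le128uK/R=\eta.$$

Lemma 1(a) and (c) give $\|\omega\|_{(D)}\le1$. Moreover, $\omega(v)>e^{-u}$ implies $\Pr(v'\notin G\mid v)\le1/32$.

**Step 2: the majorant.** Fix $i$ and $m$. Write $t=t_i^m$ and $r=r_i^m$, and let $w$ be the weights of $t$. Let $a\ge1$ be the least number with $\Delta(w/a)\le\Lambda$. Equality holds if $a>1$. Call the masked node

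- *mild* if $a=1$;
- *steep* if $1<a\le r+u$;
- *silent* if $a>r+u$.

The function $\Phi$ is an affine function plus $\sum_iE_mf(t_i^m)$. Define $\Psi$ by replacing $f(t)$ with $af(t/a)$ for every steep node. Since $af(t/a)=\max(t,0)+a\log(1+e^{-|t|/a})$ increases with $a$,

$$0\le af(t/a)-f(t)\le ae^{-|t|/a}.\tag{2}$$

In particular, $0\le\Psi-\Phi\le V$.

**Step 3: a steep node near zero creates mask noise.** Fix a steep node and put $N_i^m=1_GE_{m'}y_i$. Suppose that $v$ satisfies

$$\omega(v)>e^{-u},\qquad|t(v)|\le ua,\qquad\Pr(t(v')\ge t(v)\mid v)\ge1/8.\tag{3}$$

We claim that

$$T_\tau N_i^m(v)\ge c\,q\kappa a.\tag{4}$$

All probabilities in this step are conditional on $v$. Applying Lemma 2(a) to $t/a$ gives $\Pr(-ua\le t(v')\le0)\le C_1u/\kappa\le1/32$. Hence

$$\Pr(t(v')\ge0,\ v'\in G)\ge\tfrac18-\tfrac1{32}-\tfrac1{32}=\tfrac1{16}.$$

Let $S=\{j:m'_{ij}=0\}$ and $\theta=\Delta(w_S/a)/\Lambda$. Then $0\le\theta\le1$ and $E_{m'}\theta\ge q$. Fix $m'$ with $\theta\ge q/2$, and put $s=\kappa\sqrt\theta/(160C_1)\ge1$.

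Once the bits of $v'$ outside $S$ are fixed, $x_i(v')$ equals $f(t(v'))$ minus a constant. Since $f'\ge1/2$ on $[0,\infty)$, the event $\{t(v')\ge0,\ |x_i(v')|<sa\}$ confines $t(v')/a$ to an interval of length at most $4s$. Applying Lemma 2(a) to the bits in $S$, this event has probability at most $5sC_1/(\kappa\sqrt\theta)=1/32$.

So with probability at least $1/32$ we have both $v'\in G$ and $y_i(v')\ge sa$. Finally,

$$E_{m'}\big[\sqrt\theta\,1_{\theta\ge q/2}\big]\ge E_{m'}\theta-q/2\ge q/2,$$

which proves (4).

**Step 4: the error is small.** By Lemma 2(b), the points violating (3) contribute at most $4ae^{-u}$ to $E_U[\omega ae^{-|t|/a}]$. At the other points we bound $a$ using (4). The operator $T_\tau$ is self-adjoint, and summing Lemma 2(a) over unit intervals gives $T_\tau e^{-|t|/a}\le4C_1/\kappa$. Therefore

$$E_U[\omega ae^{-|t|/a}]\le4ae^{-u}+\frac C{q\kappa}E_U[N_i^m\,T_\tau e^{-|t|/a}]\le4ae^{-u}+\frac C{q\kappa^2}E_UN_i^m.$$

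Sum over the steep nodes and average over $m$. By (2) and Lemma 3(a),

$$E_U\,\omega(\Psi-\Phi)\le4Ve^{-u}+\frac{CR^2}{q\kappa^2}\le\eta K$$

for large $C_0$. This proves part (a).

**Step 5: approximating each node.** Let $t_-$ and $t_+$ be the minimum and maximum of $t$. Since $f'\ge1/2$ on $[0,\infty)$,

$$\max(t_+,0)-\max(t_-,0)\le2r.\tag{5}$$

For a silent node, $t_+-t_-=\sum_j|w_j|\ge a\Lambda>2r$. By (5), $t_-<0$ and $t_+\le2r$, and hence $f(t)\le r+1$. Under $U$ there are independent fair bits $\zeta_j$ with

$$t_+-t=\sum_j|w_j|\zeta_j\ge a\sum_j\min(1,w_j^2/a^2)\zeta_j.$$

By Hoeffding's inequality, the last sum is at least $\Lambda/4$ except with probability $e^{-\Lambda/8}$. Outside this exception, $t\le2r-a\Lambda/4\le-u$. Thus $f(t)$ is a function bounded by $e^{-u}$ plus a function of $L^2$ norm at most $(r+1)e^{-\Lambda/16}$.

For a mild or steep node, write

$$af(t/a)=a\int_0^\infty\sigma(t/a-y)\,dy.$$

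Restricting the integral to $t_-/a-u\le y\le t_+/a+u$ changes this function by a constant, up to a uniform error $2ae^{-u}$. By (5), the remaining sigmoids have total weight at most $2r+2ua\le4u(r+u)$. We replace each of them by the function $\psi$ of Lemma 1(d).

**Step 6: truncation.** Collecting all nodes, $\Psi=\ell+g+e_1+e_2$, where $\ell$ is affine and

$$\|g\|_\infty\le8uV,\qquad\|g\|_{(D)}\le8uVe^{\Lambda/512},\qquad\|e_1\|_\infty\le7uVe^{-u},\qquad\|e_2\|_2\le Ve^{-\Lambda/16}.$$

Since $\|\Psi\|_1\le2K+V$, we have $\|\ell\|_1\le2K+CuV$. This bounds every Fourier coefficient of $\ell$, so $\|\ell\|_{(D)}\le3J\|\ell\|_1\le e^u$. Lemma 1(a) now gives

$$\|\omega(\ell+g)\|_{(2D)}\le e^{\Lambda/2}.$$

Take $d=2D\Lambda=O_\eta(Kq^{-1}\log^5(IJ))$. By Lemma 1(b), both $\omega$ and $\omega(\ell+g)$ are within $e^{-\Lambda/2}$ in $L^2$ of polynomials of degree at most $d$. For large $C_0$ we have $\|e_1\|_\infty\le\eta$ and $e^{-\Lambda/2}+\|e_2\|_2\le\eta e^{-K}$. This proves part (b). □

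### D. Proofs of Theorems 1(a) and 2

We use the Gibbs variational inequality $E_Pg\le\mathrm{KL}(P\|U)+\log E_Ue^g$.

Suppose that $U/\Gamma\le P\le e^BU$ with $B\ge1$, and that the RBM is fitted. Since $E_Ue^{\Phi_m}=1$, the positive part of $\Phi_m$ has $P$-mean at most $B+\log2$ and $U$-mean at most $1$. Being fitted means $E_mE_P\Phi_m\ge0$. So, on average over $m$, the negative part also has $P$-mean at most $B+\log2$. Therefore

$$E_m\|\Phi_m\|_1\le K:=3\Gamma B,\tag{6}$$

and Proposition 2 applies.

Note that $\mathrm{KL}(P\|\bar P)=\mathrm{KL}(P\|U)-E_P\Phi$. For any $y>0$, the inequality $\Phi\le B+y+e^{\Phi-B-y}$ gives

$$E_P\Phi\le E_P\,\omega\Phi+(B+y)E_P(1-\omega)+e^{-y}.\tag{7}$$

*Proof of Theorem 2.* The polynomials in Proposition 2(b) have equal means under $P$ and $U$. Since $K\ge B$, the means of $\omega$ and $\omega\Psi$ each change by at most $4\eta$ between $P$ and $U$. In particular, $E_P(1-\omega)\le5\eta$. Also

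$$E_U\,\omega\Phi\le E_U\,\omega(e^\Phi-1)\le1-E_U\omega\le\eta,$$

and so

$$E_P\,\omega\Phi\le E_P\,\omega\Psi\le E_U\,\omega\Psi+4\eta\le\eta K+5\eta.$$

Choose $y$ large and then $\eta$ small, depending only on $\Gamma$ and $\varepsilon$. Then (7) gives $E_P\Phi\le\varepsilon B$. □

*Proof of Theorem 1(a).* Take $B=1+\log\Gamma$. Proposition 2 gives a polynomial $\pi$ of degree at most $d_0=C_\eta Kq^{-1}\log^5(IJ)$ with $\|\omega\Phi-\pi\|_1\le3\eta K$. Hence $\|\pi\|_1\le5K$.

The function $\rho\mapsto E_{T_\rho P}\pi$ is a polynomial of degree at most $d_0$, bounded by $5\Gamma K$ on $[0,1]$. By the Markov brothers' inequality, its derivative there is at most $10\Gamma Kd_0^2$ in absolute value. For $\rho\le\eta/d_0^2$, it follows that

$$E_P\,\omega\Phi\le E_{T_\rho P}\,\omega\Phi+16\eta\Gamma K.$$

Convexity gives $E_Ue^{\omega\Phi}\le E_U(\omega e^\Phi+1-\omega)\le1+\eta$. Thus $E_{T_\rho P}\,\omega\Phi\le\mathrm{KL}(T_\rho P\|U)+\eta$. Also $E_P(1-\omega)\le\Gamma\eta$. Choosing $y$ and then $\eta$ in (7), we obtain

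$$E_P\Phi\le\mathrm{KL}(T_\rho P\|U)+\varepsilon,$$

which is the middle inequality of the theorem.

For the last inequality, put $g=T_\rho\log(T_\rho P/U)$. Then

$$|g|\le\log\Gamma,\qquad E_Ue^g\le1,\qquad E_Pg=\mathrm{KL}(T_\rho P\|U).$$

Let $g_0$ be the Fourier truncation of $g$ at degree $d/2$, so that $\|g-g_0\|_2\le e^{-\rho d}\log\Gamma$. Choose $\delta>0$ with $\delta\log^2\Gamma\le\varepsilon/2$. The distribution $Q\propto\exp(g_0-\delta g_0^2)$ has order $d$, and

$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|U)-E_P(g_0-\delta g_0^2)+\log E_Ue^{g_0-\delta g_0^2}.$$

The map $x\mapsto e^{x-\delta x^2}$ is Lipschitz on $\mathbb R$, and $P\le\Gamma U$. So replacing $g_0$ by $g$ changes the right side by at most $\varepsilon/2$ once $\rho d\ge C(\Gamma,\varepsilon)$. After the replacement, the right side is at most $H(T_\rho P)-H(P)+\varepsilon/2$. □

### E. Constructions with One Hidden Layer

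If two unnormalized log-probabilities differ by at most $\delta$ everywhere, the normalized ones differ by at most $2\delta$. We use this without further comment.

*Lemma 4.* Let $g=\sum_{|S|\le d}g_S\prod_{j\in S}v_j$. For Dropout or DropConnect with $p\in(0,1]$, there is a set of hidden nodes with

$$E_m\max_v\Big|\sum_if_i^m(v)-g(v)-\mathrm{const}\Big|\le\varepsilon.$$

Their number is polynomial in $(J/p)^d$, $\sum_S|g_S|$ and $1/\varepsilon$. Each has at most $d$ nonzero weights, all of magnitude at most one.

*Proof.* For nonempty $S$ and signs $s_j$, let $\pi_s=\prod_{j\in S}(1+s_jpv_j/2)$. The average of $\pi_s$ over all signs with product $\operatorname{sign}g_S$ is

$$1+(\operatorname{sign}g_S)(p/2)^{|S|}\prod_{j\in S}v_j.$$

So, up to a constant, $g$ is a sum of at most $(2J+1)^d$ terms $\alpha\pi_s$ with $0<\alpha\le(2/p)^d|g_S|$.

For each term use $M$ identical nodes supported on $S$.

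- For DropConnect, take $e^{w_j}=1+s_j/2$ and bias $\log(\alpha/M)$.
- For Dropout, take $e^{w_j}=1+s_jp/2$ and bias $\log(\alpha/(pM))$.

In both cases, the sum of $e^{t}$ over the copies has mean $\alpha\pi_s$ plus a constant. Its standard deviation is at most $\alpha2^d/(p\sqrt M)$ at each of the at most $2^d$ values of $v_S$. Since $|f(t)-e^t|\le e^{2t}$, replacing $e^t$ by $f(t)$ costs at most $\alpha^24^d/(p^2M)$. A polynomially large $M$ suffices. □

*Proof of Theorem 1(b) and Corollary 1.* Choose a nearly optimal $Q$ of order $d$ with $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|U)$. The argument for (6) gives $\|\log(Q/U)\|_1\le K$, where $K=3\Gamma(1+\log\Gamma)$. This bounds each Fourier coefficient, so the monomial coefficients have absolute sum at most $K(3J+1)^d$. Now apply Lemma 4. Corollary 1 follows from the two parts of Theorem 1. □

*Lemma 5.* Let $0<\beta\le1$ and $x=\sum_{j\in S}v_j$. There is $w\in[8\beta,11]$ such that

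$$\Theta(x):=\sum_{l\text{ odd},\ l\ge|S|/2}f(w(x-l))+\sum_{l\text{ odd},\ l<|S|/2}f(w(l-x))$$

equals $\beta\chi_S+wx^2/4$ plus an affine function. Keeping $O(J+\beta^{-1}\log(2/(\beta\varepsilon)))$ terms gives a uniform error of at most $\varepsilon$.

*Proof.* Put $\delta_n=f(w(n+1))-2f(wn)+f(w(n-1))\ge0$. Then $\delta_{-n}=\delta_n$, $\sum_{n\in\mathbb Z}\delta_n=w$, and $\delta_0\ge w-2\log2$.

The second difference of $\Theta$ at an integer $x$ is $w/2-4\beta(w)(-1)^x$, where

$$\beta(w)=\frac18\sum_n(-1)^n\delta_n\in\Big[\frac{w-4\log2}8,\ \frac w8\Big].$$

By continuity, some $w\in[8\beta,11]$ has $\beta(w)=\beta$. Then $\Theta$ has the same second differences as $\beta(-1)^x+wx^2/4$. The terms with $l\notin[-l_0,J+l_0]$ sum to $O(e^{-wl_0}/w)$. □

We can cancel the quadratic by Lemma 4 and the affine part by visible biases. Hence a plain RBM realizes $\beta\chi_S$ within $\varepsilon$, up to a constant, with size and hidden parameters polynomial in $J$, $1/\beta$ and $1/\varepsilon$.

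*Proof of Proposition 1.* Use this construction with $\beta=1$, applying Lemma 4 at the given dropping rate. Let $Z_m\ge0$ be the sum of the dropped terms of $\Theta$. Up to a constant and a uniform error of mean at most $\varepsilon/2$, the masked log-probability is $\chi-Z_m$. Therefore

$$L\le E_m\big[E_PZ_m+\log E_Pe^{-Z_m}\big]+\varepsilon\le qE_P\Theta+\varepsilon.$$

Since $\Theta=O(1+(x-J/2)^2)$ and $P\le2U$, we have $E_P\Theta=O(J)$. The nodes of $\Theta$ have the largest weight norms, and protecting them makes $Z_m=0$. □

*Proof of Corollary 2.* (a) Here $U/5\le P\le eU$, any $J-1$ bits are uniform, and

$$\mathrm{KL}(P\|U)=\tanh1-\log\cosh1=0.327\ldots$$

Apply Theorem 2 with $B=1$ and $\varepsilon=0.02$. The same argument applies to $P\propto e^{-\chi}$. The plain RBM comes from Lemma 5.

(b) By the Gilbert–Varshamov bound, there is a binary linear code of length $J$, dimension $B$ and minimum distance greater than $J/10$. Let $S_1,\dots,S_B$ be the supports of a basis, and put $X=B^{-1}\sum_k\chi_{S_k}$. Under $U$, $X$ is an average of $B$ independent fair signs. Hence

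$$E_Ue^{BX^4/4}\le E_Ue^{BX^2/4}\le\sqrt2,\qquad E_Ue^{(\log2)BX^4}\ge2.$$

So $P=\tfrac12e^{\beta BX^4}U$ is a probability distribution for some $\beta\in[1/4,\log2]$. It satisfies $U/2\le P\le e^BU$. The Fourier expansion of its density is supported on the code, so any set of at most $J/10$ bits is uniform.

On $\{|X|\le1/2\}$ we have $\beta X^4\le X^2/4$, so this event has $P$-probability at most $\sqrt2/2<3/4$. Consequently,

$$\mathrm{KL}(P\|U)=\beta B\,E_PX^4-\log2\ge B/256-1.$$

Apply Theorem 2 with $\varepsilon=1/512$. Finally, $\beta BX^4$ is a sum of $B^4$ parities, each with coefficient $\beta/B^3$, so Lemma 5 gives the plain RBM. □

*Proof of Corollary 3.* Choose an independent set $S$ of size $\Omega(J)$ in the graph of $P_0$. Given $v_{S^c}$, the bits in $S$ are independent under $P_0$, and each takes each value with probability at least some constant $\gamma>0$.

Hide each bit $j\in S$ independently with probability $\gamma/P_0(v_j\mid v_{S^c})\ge\gamma$, and reveal all other bits. Condition on the set of revealed bits and their values. Then $P$ becomes proportional to $e^{\pm\chi}$ on the remaining bits, and $P_m$ becomes a Dropout RBM on those bits with modified biases.

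By the chain rule for relative entropy, $L$ is at least the average conditional loss. For large $J$, $\Omega(J)$ bits remain with probability at least $1/2$. Corollary 2(a) then gives $L\ge0.15$ unless the stated size bound holds. Bounded $J$ is covered by decreasing $c$. □

### F. Proof of Theorem 3

We may assume $\varepsilon\le1$. Keep the visible biases, and set $\lambda=CnA^2/(p^3\varepsilon)$ and $M=\lceil C\lambda^2n^2/(p\varepsilon)^2\rceil$.

Replace each hidden node, with input $t(v)=c_i+w^Tv$, by $M$ nodes in each hidden layer. Join every pair across these two groups with weight $-\log2$. The remaining parameters are:

| Method | First-layer input from $v$, including bias | Second-layer bias |
|---|---|---|
| Dropout | $t(v)/\lambda+\log(\lambda/(pM))$ | $\log(\lambda/(pM))$ |
| DropConnect | $(c_i+w^Tv/p)/\lambda+\log(\lambda/M)$ | $\log(\lambda/M)$ |

Let $X_1(v)$ and $X_2$ be the sums of $f$ applied to these inputs, after masking, over the surviving nodes of the two groups. Summing over the states of both groups gives the factor

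$$Z(v)=e^{X_1(v)}+e^{X_2}-1+Z'(v),$$

where $Z'\ge0$ collects the states in which both groups have an active node.

We use $|f(s)-e^s|\le e^{2s}$, the expansion $\lambda e^{s/\lambda}=\lambda+s+O(s^2/\lambda)$ for $|s|\le A/p$, and the variance of an average of $M$ mask bits. Together they give

$$E_m\max_v|X_1-\lambda-t|+E_m|X_2-\lambda|=O\Big(\frac{A^2}{p^2\lambda}+\frac\lambda{\sqrt{pM}}+\frac{\lambda^2}{p^2M}\Big).\tag{8}$$

Put $x=\lambda+2A/p\ge\lambda e^{A/(p\lambda)}$. For a state with $k$ and $l$ active nodes in the two groups, the edges between them contribute a factor of mean at most $(1-p/2)^{kl}$. Hence, for either method,

$$E_m\max_vZ'\le\sum_{k,l\ge1}\frac{x^{k+l}}{k!\,l!}(1-p/2)^{kl}.$$

Let $k_0=4p^{-1}\log x$. If $\min(k,l)\ge k_0$, then $(1-p/2)^{kl}\le x^{-k-l}$, so these terms sum to at most $e^2$. The other terms sum to at most $2e\,x^{k_0}e^{(1-p/2)x}$. Since $\lambda\ge CA/p^3$,

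$$E_m\max_vZ'\le e^{\lambda-p\lambda/4}.\tag{9}$$

The function $\log(e^{X_1}+e^{X_2})$ is $1$-Lipschitz in each argument and equals $\lambda+f(t)$ at $(\lambda+t,\lambda)$. Because $X_1,X_2\ge0$, it differs from $\log Z$ by at most

$$\max\{2e^{-X_2},\ \log(1+Z'e^{-X_2})\}\le(2+Z')e^{-\lambda}+2|X_2-\lambda|.$$

Thus

$$|\log Z-\lambda-f(t)|\le|X_1-\lambda-t|+3|X_2-\lambda|+(2+Z')e^{-\lambda}.$$

By (8) and (9), the expected maximum of the right side is at most $\varepsilon/(2n)$ for large $C$. Given $v$, the $n$ pairs of groups are disconnected from one another, so their factors multiply. Summing the $n$ errors and normalizing proves the theorem. □
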